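# Rotated Bursts and the Low-Power Capacity Loss of the Filtered Gaussian Primitive Diamond Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian diamond channel in which two relays see the same piecewise-constant filter and independent noises, and each has a fronthaul link of rate $C$. At low power, the best time sharing between decode and forward (DF) and compress and forward (CF) sends CF in bursts. We ask how much of the resulting rate loss is unavoidable. We derive an achievable rate by rotating the bursts into a subspace that carries a message of its own. We then prove an upper bound, valid for all codes, that matches this rate to leading order in the loss. For the flat channel with fixed $C$ and signal to noise ratio $P\to0$, the capacity is $P-(3/8+o(1))P^2\ln(1/P)/C$ nats. Time sharing has $1/2$ in place of $3/8$, and earlier upper bounds force only a loss of order $P^2$. For the filtered channel, the loss of the scheme is asymptotically optimal, uniformly over the filters, as the energy per bit approaches the minimum for fully cooperating relays.

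## I. Introduction

In a cloud radio access network, relays that cannot talk to each other report to a central decoder over links of limited rate. The primitive diamond channel is the simplest model of such a system. Its standard schemes are DF and distributed CF [2], [3]. Katz, Peleg and Shamai [1] optimized time sharing between the two over a filtered Gaussian channel, and showed that adding a Gaussian DF layer to a Gaussian CF layer gives no improvement. Time sharing remains the benchmark in recent work [5].

At low power the solution of [1] uses CF for a fraction of the time and is otherwise silent. Bursts save fronthaul, because fewer samples are quantized. They cost rate, because the power is concentrated. We ask whether this cost belongs to the scheme or to the channel. The best known upper bounds [4], [5], which build on the converses for Cover's relay problem [6], [7], do not determine even its order.

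For the flat channel with fixed fronthaul and vanishing power, we show that one quarter of the cost can be recovered and that no code can recover more. In particular, the wideband slope [8] is zero for every finite fronthaul rate.

The quarter is recovered by letting the subspace that contains the bursts carry information. Schedules that carry information were used by Kramer [9]. The closest scheme is that of Parvaresh and Etkin [10], whose relays decode a burst pattern and then amplify the bursts. Signalling by subspaces is familiar from noncoherent communication [11], and decoding one layer before compressing appears in [2].

The main contribution is the upper bound. It shows that a relay which loses little information forces the signal to lie close to a subspace of small dimension, and that this subspace can be found from a slightly less noisy observation. The proof uses the Fisher information matrix of a quantized sample, whose trace was studied in [12], at many noise levels at once.

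Section II reviews the known rates and the tools. Section III presents the scheme and Section IV the upper bound. Sections V and VI treat the flat and the frequency-selective channel. Section VII compares the scheme with time sharing at any power, and Section VIII concludes.

### A. System model

Rates are in nats. The filter is constant on each of finitely many bands. Band $j$ provides $w_j$ real channel uses per second and has power gain $g_j>0$, normalized so that $\max_j g_j=1$. We write $\langle x\rangle=\sum_j w_jx_j$.

A code of duration $n$ has $nw_j$ coordinates in band $j$; we ignore rounding. Every codeword has energy at most $nP$. With $X$ denoting the codeword after the filter, the relays receive
$$Y_1=X+Z_1,\qquad Y_2=X+Z_2,$$
where $Z_1,Z_2$ are independent standard Gaussian vectors. Each relay sends the destination a function of its observation with at most $e^{nC}$ values. The capacity is denoted by $R^*$.

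If $x_j$ is the average received signal to noise ratio (SNR) in band $j$, then
$$\langle x/g\rangle\le P. \tag{1}$$
The flat channel has a single band with $w=g=1$.

The cut-set bound gives $R^*<P$, and cooperating relays approach $P$ at low power. We call $P-R$ the *loss* of a rate $R$.

## II. Preliminaries

### A. Compress and forward

Consider a flat channel with SNR $S$ and compression noise variance $\sigma^2$, and put $\gamma=1/(1+\sigma^2)$. By [2] and [1, Eq. (2)], CF achieves the rate $R_{CF}$ with fronthaul rate $C_{CF}$, where
$$R_{CF}=\tfrac12\ln(1+2\gamma S),\qquad 2C_{CF}=R_{CF}+\ln\frac1{1-\gamma}. \tag{2}$$

### B. Decode and forward and time sharing

DF achieves $\frac12\ln(1+S)$, with half of this rate on each link. Suppose band $j$ uses CF for a time fraction $T_j$ at SNR $S_j$, and DF for a fraction $T_j'\le1-T_j$ at SNR $S_j'$. The optimal rate $R_{TS}$ of [1] is the supremum of
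$$\min\Big\{\tfrac12\big\langle T'\ln(1+S')+T\ln(1+2\gamma S)\big\rangle,\ 2C-\Omega\Big\},\qquad \Omega=\Big\langle T\ln\frac1{1-\gamma}\Big\rangle, \tag{3}$$
subject to (1) with $x_j=T_jS_j+T_j'S_j'$.

### C. Upper bounds

For the flat channel the bounds of [4] and [5] coincide. In the explicit form derived in [5], they read
$$R^*\le\max_{0\le a\le C}\min\Big\{\tfrac12\ln(1+P)+C-a,\ \ 2C-2a,\ \ \tfrac12\ln\Big(1+P+\tfrac{\sqrt{c^2+4cP(1+P)}-c}{2}\Big)\Big\},$$
where $c=1-e^{-2a}$. For fixed $C$, the choice $a=C/2$ shows that the right side is $P-O(P^2)$.

### D. Gaussian identities

For $X\in\mathbb R^d$ and an independent standard Gaussian $Z$, define
$$U_s=X+Z/\sqrt s,\qquad m_s=E[X|U_s],\qquad \mu(s)=E|m_s|^2 .$$
The function $\mu$ is nondecreasing, and the Jacobian of $m_s$ with respect to $U_s$ is $s\operatorname{Cov}(X|U_s)$. The I-MMSE relation [13] states that
$$I(X;U_s)=\tfrac12\int_0^s\big(E|X|^2-\mu(s')\big)\,ds'. \tag{4}$$
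In particular, mutual information is concave in the SNR.

Next, let $\xi_1$ have finite divergence from $\mathcal N(0,I)$, and let $\xi_r-r\xi_1$, $0\le r\le1$, be a Brownian bridge independent of $\xi_1$. Föllmer's formula (see [14]) is
$$\mathrm{KL}\big(P_{\xi_1}\|\mathcal N(0,I)\big)=\tfrac12\int_0^1E\Big|\frac{E[\xi_1-\xi_r|\xi_r]}{1-r}\Big|^2dr. \tag{5}$$

Finally, let $h$ be a bounded smooth vector field with bounded derivatives, and put $\zeta=h(Z)\cdot Z-\operatorname{div}h(Z)$. Then [15, Sec. 1.3]
$$E\zeta=0,\qquad E\zeta^2\le E|h(Z)|^2+E\|\nabla h(Z)\|^2. \tag{6}$$
Here and below, $\|\cdot\|^2$ is the sum of the squares of all entries.

## III. Rotated burst analysis

The source multiplies a block containing a CF burst by an orthogonal matrix, chosen by a second message. Each relay decodes the matrix, undoes the rotation and compresses only the burst. The relays are therefore not oblivious.

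Define
$$\Gamma(S,\gamma)=\tfrac12\ln\frac{1+2\gamma S}{1+S},\qquad A=\Big\langle\tfrac12\ln(1+x)+T\,\Gamma(x/T,\gamma)\Big\rangle,$$
where the last term is zero when $T_j=0$.

**Theorem 1:** For any $x_j\ge0$ satisfying (1), any $T_j\in[0,1]$ and any $\gamma_j\in[0,1)$,
$$R^*\ge\min\{A,\ 2C-\Omega\}. \tag{7}$$

**Proof:** Consider one band and drop its index. If $T=0$ we use DF. Otherwise put $S=x/T$ and fix $\nu>0$.

For large $k$ there is a CF code of length $\lfloor T(k-1)\rfloor$ and SNR $S$ with at least $e^{k(TR_{CF}-\nu)}$ codewords, relay messages of at most $kTC_{CF}$ nats, and error probability at most $\nu$. Pad each codeword with zeros to length $k-1$, and append one coordinate that makes its energy exactly $kx$. A uniformly chosen padded codeword $V$ satisfies
$$I(V;V+Z)\le\tfrac{kT}2\ln(1+S)+\tfrac12\ln(1+kx).$$

Let $O$ be an independent Haar orthogonal matrix. Then $OV$ is uniform on the sphere of energy $kx$, and
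$$I(OV;OV+Z)\ge\tfrac k2\ln(1+x)-\tfrac12\ln(1+kx).$$
To see this, split an $\mathcal N(0,xI)$ input into its radius and direction. The radius contributes at most $\frac12\ln(1+kx)$ to the mutual information. By concavity in the SNR, the information given the radius is at most that of the sphere of mean energy.

The chain rule now gives
$$I(O;OV+Z)=I(OV;OV+Z)-I(V;V+Z)\ge k\Delta-\ln(1+kx),$$
where $\Delta=\frac12\ln(1+x)-\frac T2\ln(1+S)\ge0$.

Over many such blocks, draw two independent random codebooks. The first has i.i.d. Haar letters and rate $k(\Delta-\nu)^+$ per block. The second has i.i.d. letters distributed as $V$. The source sends the blockwise product of the two codewords.

Averaged over the second codebook, each relay sees the memoryless channel $O\mapsto OV+Z$. For large $k$ it can therefore decode the first message, and it forwards half of its bits. It then multiplies each block by $O^{\mathsf T}$, which preserves the joint law of the noises, and applies the relay map of the CF code. By Fano's inequality, the resulting memoryless channel from $V$ to the destination supports $(1-\nu)k(TR_{CF}-\nu)-\ln2$ nats per block for the second message.

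Let $k\to\infty$ and then $\nu\to0$. The band achieves rate $TR_{CF}+\Delta$ with fronthaul $TC_{CF}+\Delta/2$. Summing over the bands and using (2), the rate $A$ is achievable whenever $A+\Omega\le2C$. If $0<2C-\Omega<A$, scale the $x_j$ down until $A=2C-\Omega$. ∎

We denote the supremum of the right side of (7) by $R_{rot}$. To describe its loss, define
$$\ell(x,T)=\frac12\int_0^1\frac{sx^2}{1+sx}\,ds+\frac12\int_1^2\frac{sx^2}{T+sx}\,ds,\qquad L(x,T)=P-\langle x\rangle+\langle\ell(x,T)\rangle,$$
with $\ell(0,T)=0$.

Direct integration gives $A=P-L$ at $\gamma=1$. The derivative of $T\Gamma(x/T,\gamma)$ in $\gamma$ is at most $x$. Hence, when all bands use the same $\gamma$,
$$P-R_{rot}\le L(x,T)+(1-\gamma)P\qquad\text{if }\ \Omega\le2C-P. \tag{8}$$
We will also use
$$L(x,T/c)\le cL(x,T)\quad(c\ge1),\qquad L(x,T)\ge P-\langle x\rangle+\frac{3\langle x\rangle^2}{4(\langle T\rangle+2P)}. \tag{9}$$
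The first inequality is immediate. The second follows from the Cauchy–Schwarz inequality, applied over the bands inside the integral on $[1,2]$.

## IV. Upper bound analysis

The next theorem assigns burst fractions to an arbitrary code with small loss.

**Theorem 2:** For every $\theta>0$ there is $\epsilon_0>0$, depending only on $\theta$, with the following property. If $0<\epsilon\le\epsilon_0$ and $R^*>(1-\epsilon)P$, then there are $x_j\ge0$ satisfying (1) and $T_j\in[0,1]$ such that
$$\langle T\rangle\le\frac{2C}{\ln(1/\epsilon)},\qquad L(x,T)\le(1+\theta)\,\epsilon P .$$
This remains true if the link of the second relay is unlimited.

**Proof:** The proof is in Appendix D and rests on the three lemmas below. ∎

Let $Q$ be the message of the first relay, and put
$$\mathcal E=nP,\qquad \Lambda=\ln(1/\epsilon),\qquad D=2nC/\Lambda .$$
By Fano's inequality, some code satisfies $I(X;Q,Y_2)\ge(1-\epsilon)\mathcal E$. We fix such a code, so that $X\in\mathbb R^d$ has finite support and $E|X|^2\le\mathcal E$.

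Both $I(X;Y_1)$ and $I(X;Y_2|Q)$ are at most $\mathcal E/2$. Since $I(X;Y_1|Q)=I(X;Y_1)-I(X;Q)$, we have
$$I(X;Y_1|Q)\le\epsilon\mathcal E,\qquad H(Q|X)\le nC=D\Lambda/2. \tag{10}$$
The pair $(Y_1,Y_2)$ is equivalent to one observation at SNR $2$, so (4) gives
$$\mathcal E-E|X|^2+\tfrac12\int_0^2\mu(s)\,ds\le\epsilon\mathcal E. \tag{11}$$

It remains to bound $\mu$ from below, which we do by constructing an estimator of $X$. The first step finds an approximate projection, of average trace at most $D$, that captures the signal.

**Lemma 1:** For every $s>1$ there is a symmetric matrix $\Pi=\Pi(U_s)$ with $0\preceq\Pi\preceq I$ such that
$$E\operatorname{tr}\Pi\le D,\qquad E[X\cdot(I-\Pi)X]\le\mu(s)+\frac{\sqrt2\,\mathcal E}{\Lambda}+\frac1{s-1}\sqrt{\frac{D\mu(s)}{\Lambda}} .$$

**Proof:** See Appendix A. ∎

This matrix may depend strongly on the noise, in which case $\Pi U_s$ is a poor estimator. The second step removes most of this dependence.

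**Lemma 2:** Let $\Pi=\Pi(U_{s_0})$ satisfy $0\preceq\Pi\preceq I$, $E\operatorname{tr}\Pi\le D$ and $E[X\cdot(I-\Pi)X]\le\eta\mathcal E$, where $0<\eta<1$. Put $\lambda=\ln(1/\eta)$. For $s>s_0$ there are smooth symmetric matrices $F_s=F_s(U_s)$, with bounded derivatives and $0\preceq F_s\preceq I$, such that
$$EF_s\preceq E\Pi,\qquad E[X\cdot(I-F_s)X]\le\frac{\mathcal E}\lambda,\qquad \int_{s_0}^\infty E\|\nabla F_s\|^2\,\frac{ds}{s^2}\le\frac{2D}\lambda .$$

**Proof:** See Appendix B. ∎

The third step builds the estimator from $F_s$.

**Lemma 3:** Fix $\delta\in(0,\frac12]$, put $c_\delta=\int_{1+\delta}^2s\,ds$, and assume $D\le\mathcal E/(\delta\epsilon)$. There are $t_1,\dots,t_d\in[0,1]$ with $\sum_it_i\le D$ such that, for all $K_1,\dots,K_d\in[0,\epsilon/\delta]$,
$$\int_{1+\delta}^2\sum_{i:K_i>0}Em_{s,i}^2\,ds\ \ge\ c_\delta\sum_i\big(2K_iEX_i^2-K_i^2t_i\big)-o(1)\,\epsilon\mathcal E .$$
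The term $o(1)$ depends only on $\delta$ and $\epsilon$, and tends to zero as $\epsilon\to0$.

**Proof:** See Appendix C. ∎

## V. Flat frequency response analysis

**Theorem 3:** For the flat channel, let $P\to0$ and $\beta=C/P\to\infty$, and put $T^*=\min\{1,\,2C/\ln\beta\}$. Then
$$P-R^*\sim P-R_{rot}\sim P^2\Big(\frac14+\frac3{4T^*}\Big),\qquad P-R_{TS}\sim\frac{P^2}{T^*}.$$
In particular, for fixed $C>0$,
$$R^*=P-\Big(\frac38+o(1)\Big)\frac{P^2}C\ln\frac1P,\qquad R_{TS}=P-\Big(\frac12+o(1)\Big)\frac{P^2}C\ln\frac1P .$$

**Proof:** Note that $P/T^*=\max\{P,\ln\beta/(2\beta)\}\to0$ and $1/\beta=o(P/T^*)$.

For achievability take $x=P$, $\gamma=1-1/\beta$ and $T=(1-\frac1{2\beta})T^*$. Then $\Omega\le2C-P$, and (8) gives
$$P-R_{rot}\le\frac{P^2}4+\frac{3P^2}{4T}+\frac P\beta\sim P^2\Big(\frac14+\frac3{4T^*}\Big).$$

For the converse, choose $\epsilon>1-R^*/P$ with $\epsilon\sim1-R^*/P$. By achievability, eventually $\epsilon\le2P/T^*$. Take $x,T$ from Theorem 2, with $\theta\to0$.

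We claim that $T\le(1+o(1))T^*$. This is clear if $T^*=1$. Otherwise $\epsilon\le\ln\beta/\beta$, so $\ln(1/\epsilon)\ge(1-o(1))\ln\beta$, and the claim follows from $T\le2C/\ln(1/\epsilon)$.

By (9), $x\sim P$ and $P/T\to0$. Therefore
$$(1+o(1))\,\epsilon P\ge\ell(x,T)\ge(1-o(1))P^2\Big(\frac14+\frac3{4T^*}\Big).$$

For time sharing, the parameters used for achievability give, without rotation, a loss of at most $P/\beta+P^2/T\sim P^2/T^*$.

Conversely, consider an allocation in (3) with loss $\epsilon P\le2P^2/T^*$, and let $y=TS$ be its CF power. Its DF rate is at most $(P-y)/2$, so
$$\epsilon P\ge\frac{P-y}2+(1-\gamma)y+\Big[\gamma y-\frac T2\ln\Big(1+\frac{2\gamma y}T\Big)\Big].$$
All three terms are nonnegative. Hence $y\sim P$ and eventually $1-\gamma\le2\epsilon$. As above, $\Omega\le2C$ then gives $T\le(1+o(1))T^*$. The bracket decreases in $T$, so it is at least $(1-o(1))P^2/T^*$. ∎

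For fixed $C$ we get $(P-R^*)/P^2\to\infty$, so the wideband slope is zero.

Theorem 2 allows an unlimited second link. The same expansion therefore holds for Cover's symmetric Gaussian relay channel [6], [7], in which the destination observes $Y_2$ directly.

## VI. Frequency-selective case analysis

For a general filter, the order of the loss depends on the shape of the filter near its peak. The scheme is asymptotically optimal whatever that shape is.

**Theorem 4:** For every $\theta>0$ there is $\epsilon_1>0$ such that, for every piecewise-constant filter and all $P,C>0$,
$$P-R^*\le\epsilon_1P\quad\Longrightarrow\quad P-R_{rot}\le(1+\theta)(P-R^*).$$

**Proof:** Take any sequence of channels with $R^*/P\to1$. Choose $\epsilon>1-R^*/P$ with $\epsilon\sim1-R^*/P$. Theorem 2 gives $x,T$ with $\langle T\rangle\le2C/\Lambda$ and $L(x,T)\le(1+o(1))\epsilon P$. By (9), $\langle T\rangle/P\to\infty$, and so $C/P\to\infty$.

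Use the fractions $T_j/c$ and a common $\gamma$, where
$$\gamma=1-\frac\epsilon\Lambda,\qquad c=\frac{1+(\ln\Lambda)/\Lambda}{1-P/(2C)}\to1 .$$
Then $\Omega\le2C-P$. By (8) and (9),
$$P-R_{rot}\le cL(x,T)+\epsilon P/\Lambda\le(1+o(1))(P-R^*).$$
The sequence was arbitrary, so the statement is uniform. ∎

One consequence does not depend on the filter at all. Let $e(b)$ be the infimum of $P/R$ over all $P,C$ and achievable rates $R>0$ with $C\le bR$. This is the minimum energy per bit, relative to that of cooperating relays, when each relay may send $b$ fronthaul bits per information bit.

**Corollary 1:** For every piecewise-constant filter, as $b\to\infty$,
$$e(b)=1+\Big(\frac38+o(1)\Big)\frac{\ln b}b .$$

**Proof:** Use a band of gain one at SNR $b^{-2}$, with $C/P=b-\sqrt b$. Theorem 3 gives $R/P=1-(\frac38+o(1))\ln b/b$, and then $C\le bR$ for large $b$.

Conversely, suppose that $C\le bR$ and $R>(1-\epsilon)P$, where $\epsilon=\alpha\ln b/b$ and $\alpha>0$ is fixed. Theorem 2 gives $\langle T\rangle\le(2+o(1))bP/\ln b$ and $\langle x\rangle\sim P$. Then (9) forces $\alpha\ge\frac38-o(1)$. ∎

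## VII. Optimal solution properties

The allocations in [1] mix DF and CF in time, or place DF on weaker bands and CF on stronger ones. We now show that such mixtures never achieve capacity, at any power.

A CF phase with $\gamma\le\frac12$ can be replaced by DF at the same power without decreasing (3). It is therefore enough to consider allocations whose CF phases all have positive power and $\gamma>\frac12$.

**Proposition 1:** Suppose such an allocation has at least one CF phase. If it also has a DF phase of positive power, or leaves a band of positive power idle for part of the time, then its rate is strictly less than $R_{rot}$.

**Proof:** Use the same $x_j,T_j,\gamma_j$ in Theorem 1, so that $\Omega$ is unchanged. The first term in (3) equals
$$\Big\langle\tfrac{T'}2\ln(1+S')+\tfrac T2\ln(1+S)+T\,\Gamma(S,\gamma)\Big\rangle .$$
This is at most $A$, by Jensen's inequality and because $\Gamma$ is strictly increasing in $S$ when $\gamma>\frac12$. The inequality is strict if a used band has idle time, or if one band has both DF and CF.

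In the remaining case, some band $i$ has $x_i>0$ and $T_i=0$, and another band $j$ has $T_j>0$. Move $h$ compressed channel uses per second from band $j$ to band $i$, keeping $\gamma_j$ and all average powers. This leaves $\Omega$ unchanged and increases $A$ by at least
$$h\big[\Gamma(w_ix_i/h,\gamma_j)-\Gamma(x_j/T_j,\gamma_j)\big],$$
which is positive for small $h$.

In every case $A$ now exceeds the original rate. A small decrease of $\gamma$ in a CF band preserves this and strictly increases $2C-\Omega$. ∎

For example, take the flat channel of [1] with $P=3$ and $C=1$ bit. DF and CF each give 1 bit, and time sharing gives about 1.105 bits. Theorem 1 with $T=0.38$ and $\gamma=0.8$ gives 1.117 bits.

## VIII. Conclusions and outlook

Near the minimum energy per bit, limited fronthaul forces every code for the symmetric diamond channel to pay for concentrating its signal in few dimensions. The choice of those dimensions can carry information, and to leading order in the loss this is the only gain available over bursty CF. For the flat channel with fixed fronthaul it removes one quarter of the low-power loss.

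The upper bound is asymptotic and its error term decays slowly. It does not determine the capacity at any fixed power. Whether $R^*=R_{rot}$ exactly for all sufficiently small $P$ remains open, as does the case of unequal filters.

## Appendix A: Lemma 1 Proof

Write $\|\cdot\|_2=(E|\cdot|^2)^{1/2}$. Let $B$ be a standard Brownian motion independent of $X$, with $B_1=Z_1$. Put $\xi_r=rX+B_r$, so that $\xi_1=Y_1$. The bridge $\xi_r-r\xi_1=B_r-rB_1$ is independent of $(X,Y_1,Q)$. For $0\le r<1$ define
$$u_r=\frac{E[B_1-B_r|X,B_r,Q]}{1-r},\qquad b_r=E[X+u_r|\xi_r,Q],\qquad e_r=X+u_r-b_r .$$

**Step 1: two integral bounds.** Applying (5) to $B$ given $(X,Q)$ yields
$$H(Q|X)=I(B_1;Q|X)=\tfrac12\int_0^1\|u_r\|_2^2\,dr .$$
Applying (5) to $\xi$ given $(X,Q)$ and to $\xi$ given $Q$, and subtracting, yields
$$I(X;Y_1|Q)=\tfrac12\int_0^1\big(\|X+u_r\|_2^2-\|b_r\|_2^2\big)dr=\tfrac12\int_0^1\|e_r\|_2^2\,dr .$$
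All divergences are finite, because $X$ and $Q$ take finitely many values. By (10),
$$\int_0^1\|u_r\|_2^2\,dr\le D\Lambda,\qquad\int_0^1\|e_r\|_2^2\,dr\le2\epsilon\mathcal E. \tag{12}$$

**Step 2: correlation with the estimator.** Let $Z'$ be a fresh standard Gaussian vector and $Y'=X+Z'/\sqrt{s-1}$. Realize $U_s$ as
$$U_s=\frac{Y_1+(s-1)Y'}s=X+\frac{B_1+\sqrt{s-1}\,Z'}s .$$
Write $m=m_s$, $\Sigma=\operatorname{Cov}(X|U_s)$ and $p=\|X-m\|_2^2=E|X|^2-\mu(s)$.

The vector $U_s$ is a sufficient statistic for $X$ from $Y_1$, $Y'$ and the bridge. Since $b_r$ is a function of these, $E[b_r\cdot(X-m)]=0$. Also $E[u_r|X,B_r]=0$. Therefore
$$E[u_r\cdot m]=E[(e_r+b_r-X)\cdot(m-X)]=p-E[e_r\cdot(X-m)]\ge p-\sqrt{\mathcal E}\,\|e_r\|_2. \tag{13}$$

**Step 3: linearization.** Put $\tau=1-r$ and $N=(B_1-B_r)/\sqrt\tau$. Define
$$\hat N=E[N|X,B_r,Q]=\sqrt\tau\,u_r,\qquad\Pi_r=E[\hat N\hat N^{\mathsf T}|X,B_r]=E[N\hat N^{\mathsf T}|X,B_r].$$
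Then $0\preceq\Pi_r\preceq I$ and $E\operatorname{tr}\Pi_r=\tau\|u_r\|_2^2$.

Given $(X,B_r)$, expand $E[m|X,B_r,N]$ in Hermite polynomials of $N$. The Jacobian of $m$ with respect to $N$ is $\sqrt\tau\,\Sigma$. Gaussian integration by parts therefore gives
$$E[m|X,B_r,N]=E[m|X,B_r]+\sqrt\tau\,E[\Sigma|X,B_r]\,N+\rho,$$
where $\rho$ contains the terms of degree at least two.

To bound $\rho$, note that given $X$, the vector $m$ is a function of the standard Gaussian $(B_r+\sqrt\tau N+\sqrt{s-1}Z')/\sqrt s$. Consider its Hermite component of degree $q$. By the Hermite addition formula, the squared norm of this component splits over the degrees in $(B_r,N,Z')$ multinomially, with probabilities $(r/s,\ \tau/s,\ (s-1)/s)$. The share with degree zero in $Z'$ and at least two in $N$ is at most $s^{-q}\binom q2\tau^2$. Since $s^q\ge\binom q2(s-1)^2$, summing over $q$ gives
$$\|\rho\|_2\le\frac{\tau\sqrt{\mu(s)}}{s-1}.$$

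The vector $u_r$ is a function of $(X,B_r,N)$ and has mean zero given $(X,B_r)$. Hence $E[u_r\cdot m]=E\operatorname{tr}(\Pi_r\Sigma)+E[u_r\cdot\rho]$. Together with (13), this gives
$$E\operatorname{tr}(\Pi_r\Sigma)\ge p-\sqrt{\mathcal E}\,\|e_r\|_2-\frac{\tau\sqrt{\mu(s)}}{s-1}\,\|u_r\|_2. \tag{14}$$

**Step 4: averaging over noise levels.** The measure $d\tau/(\Lambda\tau)$ is a probability measure on $[\epsilon,1]$. Define
$$\Pi=\int_\epsilon^1E[\Pi_{1-\tau}|U_s]\,\frac{d\tau}{\Lambda\tau}.$$
Then $0\preceq\Pi\preceq I$, and $E\operatorname{tr}\Pi\le D$ by (12). By (12) and the Cauchy–Schwarz inequality,
$$\int_\epsilon^1\|e_{1-\tau}\|_2\,\frac{d\tau}\tau\le\sqrt{2\mathcal E},\qquad\int_\epsilon^1\|u_{1-\tau}\|_2\,d\tau\le\sqrt{D\Lambda}.$$
Since $\Sigma$ is a function of $U_s$, averaging (14) gives
$$E[X\cdot\Pi X]\ge E\operatorname{tr}(\Pi\Sigma)\ge p-\frac{\sqrt2\,\mathcal E}\Lambda-\frac1{s-1}\sqrt{\frac{D\mu(s)}\Lambda}.$$
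Subtracting this from $E|X|^2=p+\mu(s)$ proves the lemma. ∎

## Appendix B: Lemma 2 Proof

Realize all the observations as $U_s=X+B_{1/s}$, with a new Brownian motion $B$ independent of $X$. For $v=1/s<v_0=1/s_0$, define
$$\bar\Pi_v(y)=E\,\Pi\big(y+\sqrt{v_0-v}\,Z\big),\qquad M_v=I-(1-\eta)\bar\Pi_v,\qquad F_s=-\lambda^{-1}\ln M_v .$$
These matrices are smooth with bounded derivatives, because $\Pi$ is bounded and $\eta I\preceq M_v\preceq I$. Given $X$, the process $\bar\Pi_v(X+B_v)$ is a martingale with terminal value $\Pi(U_{s_0})$.

The function $\phi(z)=-\lambda^{-1}\ln(1-(1-\eta)z)$ is increasing and convex, with $\phi(0)=0$ and $\phi(1)=1$. Hence on $[0,1]$,
$$0\le\phi(z)\le z,\qquad1-\phi(z)\le\phi'(1)(1-z)\le\frac{1-z}{\eta\lambda}.$$
Since $F_s=\phi(\bar\Pi_v)$, we get $0\preceq F_s\preceq\bar\Pi_v$ and $I-F_s\preceq(I-\bar\Pi_v)/(\eta\lambda)$. The first two claims now follow from the martingale property.

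For the third claim, apply Itô's formula to $\operatorname{tr}F=-\lambda^{-1}\ln\det M$. As $M$ is a martingale,
$$\frac d{dv}E\operatorname{tr}F=\frac1{2\lambda}\sum_kE\big\|M^{-1/2}(\partial_kM)M^{-1/2}\big\|^2 .$$

In an eigenbasis of $M$, with eigenvalues $\alpha_i$, the entries of $\partial_k\ln M$ are
$$(\partial_kM)_{il}\,\frac{\ln\alpha_i-\ln\alpha_l}{\alpha_i-\alpha_l},$$
where the fraction is read as $1/\alpha_i$ when $\alpha_i=\alpha_l$. The logarithmic mean is at least the geometric mean, so the fraction is at most $(\alpha_i\alpha_l)^{-1/2}$. Therefore
$$\frac d{dv}E\operatorname{tr}F\ge\frac\lambda2\,E\|\nabla F\|^2 .$$
Integrate over $0<v<v_0$, and use $0\le E\operatorname{tr}F\le D$ and $|dv|=ds/s^2$. ∎

## Appendix C: Lemma 3 Proof

Put $s_0=1+\delta$. By (11) and the monotonicity of $\mu$, we have $\mu(s_0)\le4\epsilon\mathcal E$. For small $\epsilon$, Lemma 1 therefore gives a matrix $\Pi$ satisfying the assumptions of Lemma 2 with
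$$\eta=4\epsilon+\frac{\sqrt2}\Lambda+\frac2{\delta^{3/2}\sqrt\Lambda}.$$
Thus $\lambda\to\infty$ as $\epsilon\to0$. Set $t_i=E\Pi_{ii}$.

Fix $s\in(s_0,2]$ and write $F=F_s$ and $U_s=X+Z/\sqrt s$. Define a function $\psi$ of the observation alone by
$$\psi_i(y)=\sum_l\big(F_{il}(y)\,y_l-s^{-1}\partial_lF_{il}(y)\big).$$
Then $\psi(U_s)=FX+\zeta/\sqrt s$, where $\zeta_i=\sum_l\big(F_{il}Z_l-\partial F_{il}/\partial Z_l\big)$.

Apply (6) to row $i$ of $F$, conditionally on $X$. Since $E(F^2)_{ii}\le EF_{ii}\le t_i$, we get
$$E[\zeta|X]=0,\qquad E\zeta_i^2\le t_i+\frac1s\sum_{k,l}E(\partial_kF_{il})^2. \tag{15}$$

Let $K=\operatorname{diag}(K_i)$ and $\kappa=\epsilon/\delta$. Expanding $E(m_{s,i}-sK_i\psi_i)^2\ge0$ and using $E[m_{s,i}\psi_i]=E[X_i\psi_i]$ gives
$$\sum_{i:K_i>0}Em_{s,i}^2\ge2s\,E[X\cdot K\psi]-s^2E|K\psi|^2 .$$

For the first term, (15), Lemma 2 and $(I-F)^2\preceq I-F$ give
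$$E[X\cdot K\psi]=E[X\cdot KFX]\ge\sum_iK_iEX_i^2-\frac{\kappa\mathcal E}{\sqrt\lambda}.$$
For the second term, (15) and $|a+b|^2\le(1+\sqrt\epsilon)|a|^2+(1+1/\sqrt\epsilon)|b|^2$ give
$$s^2E|K\psi|^2\le s\sum_iK_i^2t_i+2\sqrt\epsilon\,\kappa^2D+2\kappa^2E\|\nabla F\|^2+\frac{8\kappa^2\mathcal E}{\sqrt\epsilon}.$$

Now integrate over $s\in(s_0,2]$. By Lemma 2, $\int_{s_0}^2E\|\nabla F_s\|^2ds\le8D/\lambda$. Since $D\le\mathcal E/(\delta\epsilon)$, the total error is at most
$$\Big(\frac4{\delta\sqrt\lambda}+\frac{2\sqrt\epsilon}{\delta^3}+\frac{16}{\delta^3\lambda}+\frac{8\sqrt\epsilon}{\delta^2}\Big)\epsilon\mathcal E=o(1)\,\epsilon\mathcal E .$$
∎

## Appendix D: Theorem 2 Proof

Fix $\delta\in(0,\frac12]$ and put $D_0=D/n=2C/\Lambda$. Let $x_j$ and $\mu_j(s)$ be the averages of $EX_i^2$ and $Em_{s,i}^2$ over the coordinates of band $j$. Then (1) holds, and (11) becomes
$$P-\langle x\rangle+\tfrac12\sum_jw_j\int_0^2\mu_j(s)\,ds\le\epsilon P. \tag{16}$$
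Comparing $m_s$ with the best scalar multiple of $U_s$ on band $j$ gives
$$\mu_j(s)\ge\frac{sx_j^2}{1+sx_j}. \tag{17}$$

**Case 1: $D_0\ge P/(\delta\epsilon)$.** Take $T_j=\min\{1,x_j/(\delta\epsilon)\}$, so that $\langle T\rangle\le D_0$.

Inequality (17) bounds the first integral in $\ell(x_j,T_j)$, and also the second when $T_j=1$. When $T_j<1$, the second integral contributes at most $\frac34\delta\epsilon x_j$. By (16), $L(x,T)\le(1+\delta)\epsilon P$.

**Case 2: $D_0<P/(\delta\epsilon)$.** Lemma 3 applies. Let $\bar t_j$ be the average of the $t_i$ over band $j$, so that $\langle\bar t\rangle\le D_0$.

First take all $K_i=2\epsilon$. Lemma 3 and (16) give
$$2\epsilon P\ge4c_\delta\,\epsilon\big(\langle x\rangle-\epsilon D_0\big)-o(1)\,\epsilon P .$$
Here $c_\delta\ge\frac78$ and $\langle x\rangle\ge(1-\epsilon)P$. Hence $D_0\ge P/(3\epsilon)$ for small $\epsilon$.

Now define
$$T_j=\min\big\{1,\ \max\{\bar t_j,\ \delta x_j/\epsilon\}\big\}.$$
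Then $\langle T\rangle\le D_0+\delta P/\epsilon\le(1+3\delta)D_0$.

Let $\mathcal J$ be the set of bands with $0<x_j<\epsilon/\delta$. Apply Lemma 3 again, with $K_i=x_j/T_j\le\epsilon/\delta$ on each band $j\in\mathcal J$ and $K_i=0$ elsewhere. Since $\bar t_j\le T_j$,
$$\sum_{j\in\mathcal J}w_j\int_1^2\mu_j(s)\,ds\ge c_\delta\sum_{j\in\mathcal J}w_j\frac{x_j^2}{T_j}-o(1)\,\epsilon P. \tag{18}$$

For $j\in\mathcal J$, the second integral in $\ell(x_j,T_j)$ contributes at most $3x_j^2/(4T_j)$, which (18) controls. Every other band has $T_j=1$ or $x_j=0$, so its second integral is controlled by (17). The first integral is controlled by (17) in all bands. Adding these bounds and using (16) and $c_\delta\le\frac32$, we obtain
$$L(x,T)\le\Big(\frac3{2c_\delta}+o(1)\Big)\epsilon P .$$

Finally, divide every $T_j$ by $1+3\delta$. Then $\langle T\rangle\le D_0$, and by (9) the value of $L$ grows by a factor of at most $1+3\delta$.

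Since $c_\delta\to\frac32$ as $\delta\to0$, both cases give the theorem when we choose first $\delta$ and then $\epsilon_0$ in terms of $\theta$. Neither choice depends on the filter, on $P$ or on $C$. The rate of the second link was never used. ∎

## References

[1] A. Katz, M. Peleg and S. Shamai (Shitz), "The filtered Gaussian primitive diamond channel," arXiv:2101.09564; *IEEE Trans. Commun.*, vol. 70, no. 5, 2022.

[2] A. Sanderovich, S. Shamai (Shitz), Y. Steinberg and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inf. Theory*, vol. 54, no. 7, 2008.

[3] I. Estella Aguerri, A. Zaidi, G. Caire and S. Shamai (Shitz), "On the capacity of cloud radio access networks with oblivious relaying," *IEEE Trans. Inf. Theory*, vol. 65, no. 7, 2019.

[4] X. Wu, A. Özgür, M. Peleg and S. Shamai (Shitz), "New upper bounds on the capacity of primitive diamond relay channels," *IEEE Inf. Theory Workshop*, 2019.

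[5] D. Gündüz, Y. Liu and Y. Liu, "An improved upper bound on the capacity of the primitive diamond relay channel," arXiv:2610.12034, 2026.

[6] X. Wu, L. P. Barnes and A. Özgür, "'The capacity of the relay channel': Solution to Cover's problem in the Gaussian case," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019.

[7] A. El Gamal, A. Gohari and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," arXiv:2101.11139.

[8] S. Verdú, "Spectral efficiency in the wideband regime," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

[9] G. Kramer, "Models and theory for relay channels with receive constraints," *42nd Allerton Conf.*, 2004.

[10] F. Parvaresh and R. Etkin, "Using superposition codebooks and partial decode and forward in low SNR parallel relay networks," arXiv:1205.3225.

[11] L. Zheng and D. Tse, "Communication on the Grassmann manifold: A geometric approach to the noncoherent multiple-antenna channel," *IEEE Trans. Inf. Theory*, vol. 48, no. 2, 2002.

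[12] L. P. Barnes, Y. Han and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, vol. 21, 2020.

[13] D. Guo, S. Shamai (Shitz) and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[14] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, no. 3, 2013.

[15] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.
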